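\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\QED}{(\textbf{Q.E.D})}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}[1]{\par\bigskip\noindent$\bullet$ \textbf{Proof of #1:}}

\begin{document}

\title{Eight Obstructions to Weight-Independent Convergence of Nonmonotonic Iteration in Unified Answer Set Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonmonotonic iteration for unified answer set programs is known to converge on a simple cycle of gain less than one. This paper determines how far that result extends for \emph{soft} programs: ground normal programs whose weights lie strictly between $0$ and $1$ and whose atoms are all derivable once the naf-literals are erased. Programs are grouped by their \emph{skeleton}, the signed graph that remains when constants and one-input nodes are removed. The iteration converges for every soft program with a given skeleton, every assumption set (minimum or not) and every initial state if and only if the skeleton contains none of eight graphs, each with at most three nodes. These skeletons are described explicitly and can be recognized in polynomial time. The same eight graphs decide whether soft programs with exact weights always have an exact answer set when negation-as-failure is replaced by classical negation.
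\end{abstract}

\section{Introduction:}

Unified Answer Set Programming (UnASP), introduced by Paul, Ray and Saha \cite{prs}, uses sub-intervals of $[0,1]$ as epistemic states and combines them by the product t-norm and t-conorm. Cyclic parts of a program are evaluated by nonmonotonic (NMI) iteration, which need not converge. Theorem 7 of \cite{prs} proves convergence on a simple cycle of gain less than $1$. For interconnected cycles with negation-as-failure, Theorem 8 of \cite{prs} asks the gain of a conjunctive path with $k$ varying conjuncts to be less than $1/(k+2)$. The concluding section of \cite{prs} asks for necessary conditions, and for a graph-based explanation of convergence when these bounds fail.

Related guarantees also depend on numerical values. Madrid and Ojeda-Aciego \cite{mo} and Cornejo, Lobo and Medina \cite{clm} obtain unique stable models from contraction inequalities on rule weights. Similar iterations occur in weighted argumentation, where Mossakowski and Neuhaus \cite{mn} and Potyka \cite{pot} use Lipschitz bounds. Alfano et al.\ \cite{alf} localize such bounds to strong components. They also treat sign-consistent graphs, by conditions on the first step or on the limits of alternate iterates. Purely graphical conditions are known for programs with discrete truth values \cite{tbsf}.

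The simple-cycle theorem is of a different kind, since it applies to weights arbitrarily close to $1$. This raises the question studied here: \emph{on which other graphs do the weights not matter?} Acyclic graphs are one answer. Another comes from the classical convexity argument for extinction probabilities of branching processes \cite{har}, which handles products of increasing affine maps. We know of no earlier characterization.

The contributions are listed below. All of them concern the soft programs of Definition 1, which have no knowledge aggregation operator $\otimes_k$.

$\bullet$ Eight small signed graphs, the \emph{obstructions}, are given. Every skeleton that contains one of them carries a soft program on which plain iteration, with all atoms chosen, diverges.

$\bullet$ There are no other obstructions. A soft program whose graph avoids all eight has a unique answer set, and NMI iteration converges to it from every initial state and for every assumption set. No bound on body length, number of rules or size of the weights is needed beyond softness.

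$\bullet$ The obstruction-free skeletons are determined. Apart from two exceptional configurations, they are those whose cycles through negative arcs are pairwise disjoint. This gives a polynomial-time test.

$\bullet$ The same criterion answers a question that involves no iteration: when can exact weights produce an answer set with intervals of positive width?

Section 2 compares several measures of an interval, and Section 3 fixes the language. Section 4 introduces skeletons and obstructions. Section 5 states the convergence results and the counterexamples, and Section 6 gives an application. The proofs are collected in the Appendix.

\section{Intervals and their measures}

\subsection{Logical operators}

For sub-intervals $X=[x_1,x_2]$ and $Y=[y_1,y_2]$ of $[0,1]$, the operators of \cite{prs} are
\[
X\wedge Y=XY=[x_1y_1,x_2y_2],\qquad \neg X=[1-x_2,1-x_1],
\]
\[
X\vee Y=\neg(\neg X\wedge\neg Y),\qquad \naf X=[1-x_1,1-x_1].
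\]
An interval is \emph{exact} if $x_1=x_2$, and it is then identified with a number. It is \emph{proper} if $0<x_1<x_2<1$.

\subsection{Four measures of uncertainty}

For a proper interval put
\[
\delta(X)=x_2-x_1,\quad \alpha(X)=\log\frac{x_2}{x_1},\quad \beta(X)=\log\frac{1-x_1}{1-x_2},\quad \eta(X)=\alpha(X)+\beta(X).
\]
The width $\delta$ defines the knowledge ordering of \cite{prs}. The measure $\eta$ is Hilbert's projective distance between the endpoints, whose use for contraction arguments goes back to Birkhoff \cite{bir}. A \emph{wire map} is an affine map $h:[0,1]\to[0,1]$ with $0<|h'|<1$.

\hd{Lemma 1.} Let $h$ be a wire map and $X$ proper. Then $h(X)$ is proper and $\eta(h(X))<\eta(X)$. If $h$ is increasing, then $\beta(h(X))\le\beta(X)$. If $h$ is decreasing, then $\beta(h(X))\le\alpha(X)$.

\hd{Lemma 2.} Let $X,Y$ be proper and $Z=XY$.

(a) $\beta(Z)<\max\{\beta(X),\beta(Y)\}$.

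(b) If $\beta(Y)\le\beta(Z)$, then $\eta(Z)\le\eta(X)$.

\medskip
Thus $\beta$ behaves well under products but not under negation. Part (b) trades it for $\eta$, which negation preserves. The next lemma handles the two exceptional configurations.

\hd{Lemma 3.} Let $W,M$ be proper, let $g$ be a decreasing wire map, and let $U=M\,g(W)$.

(a) If $M=h(W)$ for an increasing wire map $h$, then $\delta(U)<\delta(W)$.

(b) If $\beta(M)\le\beta(W)$ and $\eta(M)<\eta(W)$, then
\[
\alpha(W)\le\beta(U)\ \Rightarrow\ \eta(U)<\eta(W),\qquad\qquad
\alpha(U)>\beta(W)\ \Rightarrow\ \delta(U)<\delta(W).
\]

\section{Syntax and Declarative Semantics}

A program $P$ is a finite set of labelled ground normal rules
\[
r:\ a\stackrel{\omega_r}{\longleftarrow} b_1,\dots,b_m,\ \naf c_1,\dots,\naf c_n
\]
with interval weights $\omega_r=[\omega_r^-,\omega_r^+]$. Constants in a body are multiplied into the weight, so a fact is a rule with empty body. The value of a rule is the conjunction of its weight and its body. The operator $T_P$ assigns to each atom the disjunction of the values of its rules, and its fixed points are the \emph{supported models}.

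The reduct $P^I$ replaces each naf-literal by its value in the interpretation $I$. As in \cite{prs}, $I$ is an \emph{answer set} if it is a k-minimal supported model of $P^I$. This means that no other supported model of $P^I$ is at least as wide at every atom.

\hd{Definition 1:} A program is \textbf{soft} if

i. $0<\omega_r^-\le\omega_r^+<1$ for every rule $r$, and

ii. every atom is derivable in the Horn program obtained by erasing the weights and the naf-literals.

\medskip
If the weights are exact, $T_P$ restricts to a polynomial map $t_P$ on vectors of numbers. We then write $P^\neg$ for the program with every $\naf c$ replaced by $\neg c$.

The operator $T_{P^\neg}$ is the interval extension of $t_P$, so it is continuous and monotone under inclusion. Its iterates from the all-$[0,1]$ interpretation shrink to a fixed point $X^*$. By monotonicity,
\begin{equation}\label{post}
X\subseteq T_{P^\neg}(X)\quad\Longrightarrow\quad X\subseteq X^*.
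\end{equation}
Hence $X^*$ contains all supported models of $P^\neg$ and is its unique answer set. This is the usual Kripke--Kleene construction; see \cite{khs} for its fuzzy version.

\section{Programs represented by signed graphs:}

Graphs are finite and directed. They may have loops and parallel arcs, and each arc has a sign. Cycles are simple and directed. The sign of a path or cycle is the product of the signs of its arcs.

\subsection{Skeletons}

\hd{Definition 2:} The nodes of $G(P)$ are the atoms and the rules of $P$. Each rule has a negative arc to its head. Each body occurrence of $b$ gives a negative arc from $b$ to the rule, and each occurrence of $\naf c$ gives a positive arc from $c$ to the rule.

\medskip
These signs come from De Morgan's law. For exact weights and a fixed point $x$ of $t_P$, put $z_a=1-x_a$ and let $z_r$ be the value of $r$. Then every node computes a product:
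\begin{equation}\label{prod}
z_a=\prod_{r\text{ with head }a}(1-z_r),\qquad z_r=\omega_r\prod_i(1-z_{b_i})\prod_j z_{c_j}.
\end{equation}
A cycle of $G(P)$ is positive exactly when it passes through an even number of naf-literals.

\hd{Definition 3:} Let $H$ be a strongly connected graph that has an arc and is not a cycle. Its \emph{gates} are its nodes of in-degree at least two. Following an arc that enters a gate backwards, until the first gate is met, gives a \emph{wire}. The \textbf{skeleton} of $H$ has the gates as nodes and the wires, with their signs, as arcs. A graph \textbf{contains} $K$ if $K$ is the skeleton of one of its strongly connected subgraphs.

\medskip
The skeletons are therefore the strongly connected graphs with all in-degrees at least two. A program \emph{has skeleton $S$} if exactly one strong component of $G(P)$ has a cycle, and the skeleton of that component is $S$. The skeleton forgets chains of atoms and constant conjuncts and disjuncts. These are the features that a simple cycle may have in any number.

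\hd{Lemma 4.} Containment is transitive. If a graph contains $K$, then so does the skeleton of one of its strong components.

\subsection{The obstructions}

The notation $v(-w,+v)$ says that the arcs entering $v$ are a negative arc from $w$ and a positive loop. The \textbf{obstructions} are the following skeletons.

\begin{center}
\begin{tabular}{ll@{\qquad}ll}
\toprule
$O_1$ & $v(-v,-v)$ & $O_5$ & $v(-w,-v),\ w(-v,+w)$\\
$O_2$ & $v(-w,-w),\ w(-v,-v)$ & $O_6$ & $v(-w,-v),\ w(-v,-w)$\\
$O_3$ & $v(-w,-w),\ w(-v,+w)$ & $O_7$ & $v(-w,+w),\ w(-v,+w)$\\
$O_4$ & $v(-w,-w),\ w(-v,-w)$ & $O_8$ & $v(-w,-w'),\ w(-v,+w),\ w'(-v,+w')$\\
\bottomrule
\end{tabular}
\end{center}

None contains another. Indeed, any other skeleton contained in one of them has fewer gates. Only $O_1$ has two negative cycles that meet, and the only two-gate skeleton contained in $O_8$ is $v(-w,+v),\ w(-v,+w)$.

\subsection{Tame skeletons}

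\hd{Definition 4:} Let $S$ be a skeleton.

i. A cycle of $S$ is \textbf{mixed} if it has a negative arc.

ii. $S$ is a \textbf{necklace} if it is $g_{i+1}(+g_i,-g_i)$, $i\in\mathbb Z/k$, for some $k\ge2$.

iii. A \textbf{knot} consists of two gates $u\ne w$, called its \emph{poles}, negative arcs $u\to w$ and $w\to u$, and a cycle of positive arcs through $u$ and $w$. It is required that every cycle of $S$ through a pole uses only these arcs.

iv. $S$ is \textbf{tame} if it is a necklace, or if any two distinct mixed cycles that share a gate lie in a common knot.

\medskip
A knot has three mixed cycles. They cover the knot, and each passes through both poles. The poles have in-degree two, since every arc of $S$ lies on a cycle.

\hd{Theorem 1.} A skeleton that contains no obstruction is tame.

\medskip
The converse is part of Theorem 5.

\hd{Example 1:} For $i\in\mathbb Z/n$, $n\ge2$, take a fact for $a_i$ and the rule $a_i\leftarrow a_i,\naf a_{i-1}$. The skeleton is $r_i(+r_i,-r_{i-1})$. It has only one mixed cycle, so it is tame. Give the facts weight $0.1$ and the rules weight $0.9$. Every atom has to be chosen, and the Jacobian row sums reach $1.62$, so the contraction test of \cite{prs} fails. Theorem 3 below still gives convergence.

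\hd{Example 2:} Take facts for $u,w,t$ and the rules
\[
u\leftarrow w,\naf w;\qquad w\leftarrow t,\naf u;\qquad t\leftarrow u,t.
\]
The skeleton is $u(+w,-w),\ w(+t,-u),\ t(+u,+t)$. It is a knot with a positive loop attached, so it is tame. Replacing $u$ by $\naf u$ in the last rule creates $O_7$.

\section{Convergence of NMI iteration:}

An \emph{assumption set} is a set of atoms that meets every cycle of $G(P)$. One NMI step replaces the body occurrences of these atoms by their current states and evaluates the resulting acyclic program. Choosing all atoms gives \emph{plain iteration} of $T_P$. Small assumption sets are recommended in \cite{prs}; here all of them are admitted. Convergence means convergence in the limit, which makes the $\epsilon$-test of \cite{prs} halt.

\subsection{Programs without obstructions}

\hd{Definition 5:} A \textbf{network} on a signed graph assigns to each arc $e$ a wire map $h_e$, increasing if $e$ is positive and decreasing if $e$ is negative. A \emph{proper solution} is a family of proper intervals $X_v$ such that, for every node $v$,
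\[
X_v=\prod_{e:\,u\to v}h_e(X_u).
\]

\hd{Theorem 2.} No network on a tame skeleton has a proper solution.

\hd{Lemma 5.} Let $P$ be soft with exact weights. Suppose that each strong component of $G(P)$ is a single node, is a cycle, or has a tame skeleton. Then the answer set of $P^\neg$ is exact.

\hd{Theorem 3.} Let $P$ be soft, and suppose that $G(P)$ contains no obstruction. Then $P$ has exactly one supported model, and this is its unique answer set. NMI iteration converges to it for every assumption set and every initial state.

\hd{Note:} Neither part of Definition 1 can simply be dropped. The rule $a\leftarrow\naf a$ with weight $1$ oscillates. Two copies of $a\leftarrow a$ with weight $0.9$ have a tame skeleton, but both $0$ and $80/81$ are supported values of $a$.

\subsection{Programs with an obstruction}

\hd{Theorem 4.} Let $S$ be a skeleton that contains an obstruction. There is a soft program $P$ with skeleton $S$, exact weights, one rule per atom and only naf-literals in its bodies, such that

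1. plain iteration from $[0,1]$ does not converge;

2. the answer set of $P^\neg$ is not exact;

3. if all cycles of $S$ are positive, $P$ has at least two answer sets.

\subsection{The classification}

\hd{Theorem 5.} For a skeleton $S$ the following are equivalent.

1. $S$ is tame.

2. $S$ contains no obstruction.

3. Every soft program with skeleton $S$ has a unique answer set, to which NMI iteration converges for every assumption set and every initial state.

4. Plain iteration from $[0,1]$ converges for every soft program with skeleton $S$.

5. For every soft program $P$ with skeleton $S$ and exact weights, the answer set of $P^\neg$ is exact.

\noindent These conditions can be decided in polynomial time.

\hd{Corollary.} Suppose that all cycles of the skeleton $S$ are positive. Then every soft program with skeleton $S$ has a unique answer set if and only if the mixed cycles of $S$ are pairwise vertex-disjoint.

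\section{Application:}

On an attack graph, the DF-QuAD semantics of weighted argumentation \cite{pot} iterates $x_a=\omega_a\prod_b(1-x_b)$, where $b$ ranges over the attackers of $a$. This is the map $t_P$ of a program with one rule per atom and only naf-literals. The program is soft whenever $0<\omega_a<1$ for all $a$.

Theorem 3 therefore gives convergence, for all such weights and all starting points, on every attack graph whose program avoids the obstructions. The in-degrees may be arbitrarily large, which the bound of \cite[Corollary 3.5]{pot} does not allow. The programs of Theorem 4 are themselves attack graphs, so no further skeleton can be admitted in this setting either.

\section{Conclusion:}

For soft programs, the simple-cycle theorem of \cite{prs} extends to the tame skeletons and to no others. On every other skeleton, a convergence guarantee covering all assumption sets must use information that the skeleton omits, such as the weights.

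The divergent iteration of Theorem 4 chooses all atoms. Condition 5 of Theorem 5 and the Corollary do not involve assumption sets. For skeletons with a negative cycle, however, it is not decided here whether admitting only minimum assumption sets enlarges the class. Rates of convergence and programs with $\otimes_k$ are not treated.

\section{Appendix:}

\pf{Lemma 1} A nonconstant affine self-map of $[0,1]$ sends $(0,1)$ into $(0,1)$, so $h(X)$ is proper.

Let $h(x)=a+bx$ be increasing. Since $a\ge0$, we have $\alpha(h(X))\le\alpha(X)$, strictly if $a>0$. Since $1-h(x)=(1-a-b)+b(1-x)$, we have $\beta(h(X))\le\beta(X)$, strictly if $a+b<1$. As $b<1$, one of the two inequalities is strict.

A decreasing wire map is an increasing one composed with $\neg$, and $\neg$ exchanges $\alpha$ and $\beta$. \QED

\pf{Lemma 2} (a) Write $X=[1-p',1-p]$ and $Y=[1-q',1-q]$, and let $\log K=\max\{\beta(X),\beta(Y)\}$. Then $p<p'\le Kp$ and $0<q<q'\le Kq$. For $Z=[z_1,z_2]$,
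\[
1-z_1=p'+(1-p')q'\le K\bigl(p+(1-p')q\bigr)<K\bigl(p+(1-p)q\bigr)=K(1-z_2).
\]

(b) For $z=xy$ we have
\[
\frac{z/(1-z)}{x/(1-x)}=1-\frac{1-y}{1-z}.
\]
The hypothesis says that $(1-y)/(1-z)$ is at least as large at the upper endpoints as at the lower ones. So the left side is no larger at the upper endpoints than at the lower ones. This is the inequality $\eta(Z)\le\eta(X)$. \QED

\pf{Lemma 3} Write $g(x)=c+d(1-x)$, where $c\ge0$, $0<d<1$ and $c+d\le1$.

(a) If $h(x)=a+bx$, direct expansion gives
\[
\delta(U)/\delta(W)=b(c+d)+ad\le b+(1-b)d<1.
\]

(b) If $\alpha(W)\le\beta(U)$, then $\beta(g(W))\le\beta(U)$ by Lemma 1. Lemma 2(b) gives $\eta(U)\le\eta(M)<\eta(W)$.

For the second implication, write $W=[l,1-m]$ with width $\delta$, and $M=[p,1-q]$ with width $r\delta$. We have $e^{\beta(W)}-1=\delta/m$ and $e^{\eta(W)}-1=\delta/(lm)$, and likewise for $M$. So the hypotheses on $M$ read
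\[
rm\le q,\qquad rlm<pq.
\]
Put $s=1-q+rm\le1$. The lower endpoint of $U$ is $p(c+dm)$ and its width is $(cr+ds)\delta$. We must show $cr+ds<1$. If $r<1$, then $cr+ds\le(1-d)r+d<1$.

Let $r\ge1$. The condition $\alpha(U)>\beta(W)$ reads $m(cr+ds)>p(c+dm)$. Since $s-p=r(1-l)$, this is
\begin{equation}\label{one}
c(p-rm)<d\,rm(1-l).
\end{equation}
Using $p+q=1-r\delta$ and $\delta+m=1-l$, we also get
\begin{equation}\label{two}
(p-rm)(q-rm)-(r-1)\,rm(1-l)=pq-rlm>0.
\end{equation}
In particular $q-rm\neq0$, so $q-rm>0$. By \eqref{two} and \eqref{one},
\[
c(r-1)\,rm(1-l)\le c(p-rm)(q-rm)<d(q-rm)\,rm(1-l).
\]
Hence $c(r-1)<d(q-rm)=d(1-s)$, that is, $cr+ds<c+d\le1$. \QED

\pf{Lemma 4} Let $S$ be the skeleton of $H$, and let $H'$ be a strongly connected subgraph of $S$. The wires of $H$ that correspond to the arcs of $H'$ form a strongly connected subgraph of $H$ with the same skeleton as $H'$. This proves transitivity.

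Now let $H$ be a strongly connected subgraph of a strong component $G_0$, with skeleton $K$. If an arc of $H$ enters a gate of $G_0$, then the whole wire of $G_0$ ending with that arc lies in $H$, because its inner nodes can be entered in only one way. These wires cover $H$. They form a strongly connected subgraph of the skeleton of $G_0$, and its skeleton is $K$. \QED

\pf{Theorem 1} Let $S$ contain no obstruction. Lemma 4 is used without further mention.

An \emph{ear} of a strongly connected subgraph $H$ is a nonempty path, possibly closed, whose ends lie in $H$ and whose arcs and inner nodes do not. Every arc outside $H$ that enters a node of $H$ is the last arc of an ear. In particular, every node of in-degree one in $H$ is the end of an ear.

Let $C_1\ne C_2$ be mixed cycles with a common node, and let $f$ be a negative arc of $C_2$. We show that $S$ is a necklace or that both cycles lie in a knot.

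\hd{Claim 1:} Some subgraph that includes $C_1$ and $f$ has the two-gate necklace as its skeleton.

\hd{Proof of Claim 1:} If $f\notin C_1$, let $Q$ be the ear of $C_1$ that runs along $C_2$ and includes $f$. If $f\in C_1$, then $C_1-f$ and $C_2-f$ are different paths with the same ends. Let $Q$ be the first part of $C_2-f$ that is an ear of $C_1$; it goes forward along $C_1-f$.

In both cases $F=C_1\cup Q$ includes $f$, has a single gate $v$, and has two cycles, both mixed. They are not both negative, as that would give $O_1$. Let $D$ be a positive one and $D'$ the other.

Every node of $F$ other than $v$ is reached from $v$ by a unique path in $F$. Call the node \emph{odd} if this path is negative. A positive mixed cycle of $F$ has at least two negative arcs, and the head of the first one after $v$ is odd.

Choose an odd node $w$ on $D$ and an ear $R$ of $F$ ending at $w$. The skeleton of $F\cup R$ has the form $v(-w,\cdot),\ w(-v,\cdot)$. The table shows what it contains, according to the two remaining arcs. In each entry $O_1$, one gate has two parallel entering arcs of opposite signs, and $O_1$ arises by deleting the negative one.

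\begin{center}
\begin{tabular}{c|cccc}
\toprule
 & $w(-v,-v)$ & $w(-v,-w)$ & $w(-v,+v)$ & $w(-v,+w)$\\
\midrule
$v(-w,-w)$ & $O_2$ & $O_4$ & $O_1$ & $O_3$\\
$v(-w,-v)$ & $O_4$ & $O_6$ & $O_1$ & $O_5$\\
$v(-w,+w)$ & $O_1$ & $O_1$ & necklace & $O_7$\\
$v(-w,+v)$ & $O_3$ & $O_5$ & $O_7$ & --\\
\bottomrule
\end{tabular}
\end{center}

So either the claim holds, or both remaining arcs are positive loops. In the latter case $D'$ is positive and avoids $w$, and $R$ starts on $D$, at or after $w$ and before $v$.

Repeat the argument with an odd node $w'$ on $D'$ and an ear $R'$ of $F$ ending at $w'$. Again we may assume that two positive loops result. If $R$ and $R'$ share no inner node, the skeleton of $F\cup R\cup R'$ is $O_8$. Otherwise follow $R'$ to its first inner node on $R$, and continue along $R$. This is an ear of $F$ from a node of $D'$ to $w$, and the last row of the table gives $O_3$ or $O_7$. Both cases are impossible, so the claim is proved.

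\hd{Claim 2:} Let the skeleton of $H\subseteq S$ be a necklace with $k\ge2$ gates, and let $Q$ be an ear of $H$ ending at $t$. Then the skeleton of $H\cup Q$ is a necklace with $k+1$ gates, or else all of the following hold:

(i) $k=2$, and $t$ is an inner node of exactly one wire of $H$;

(ii) the parts of this wire before and after $t$ are both positive;

(iii) $Q$ starts at an inner node of this wire, at or after $t$.

\hd{Proof of Claim 2:} Let the gates of $H$ be $g_0,\dots,g_{k-1}$. The two wires from $g_i$ to $g_{i+1}$ share an initial segment, possibly trivial, and then separate. In the skeleton of $H\cup Q$, the ear gives an arc $\rho q$ entering $t$, where $\rho$ is a sign and $q$ is $t$ or some $g_j$.

Below we delete arcs of this skeleton. Unless stated otherwise, only one of the two necklace arcs entering each $g_i$ is kept. \emph{Choosing at $g_i$} means selecting that arc so as to obtain a desired sign.

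\smallskip
\emph{Case 1: $t=g_0$, or $t$ is an inner node of both wires from $g_0$ to $g_1$.}

First let $t\ne g_0$ and $q=g_0$, so that we have $t(\sigma g_0,\rho g_0)$ and $g_1(+t,-t)$. If $\rho\ne\sigma$, this is a necklace with $k+1$ gates. If $\rho=\sigma$, choosing at $g_0$ gives $O_1$.

Otherwise, choosing at $g_0$ gives $t(\varepsilon g_{k-1},\rho q)$, with the sign $\varepsilon$ at our disposal and $q\in\{t,g_1,\dots,g_{k-1}\}$.
\begin{itemize}
\item If $q\ne t$, choose at $g_1$ to make the cycle through the ear negative. Then choose $\varepsilon$ to make the other cycle negative. This gives $O_1$.
\item If $q=t$ and $\rho=-$, the choice of $\varepsilon$ gives $O_1$.
\item If $q=t$ and $\rho=+$, keep both arcs entering $g_{k-1}$ and take $\varepsilon=-$. This gives $O_7$.
\end{itemize}

\emph{Case 2: $t$ is an inner node of exactly one wire from $g_0$ to $g_1$.} Now we have
\[
t(\sigma g_0,\rho q),\qquad g_1(\tau t,-\sigma\tau g_0).
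\]
\begin{itemize}
\item Let $q=g_0$. If $\rho=\sigma$, keep only $\tau t$ at $g_1$. If $\rho=-\sigma$, keep only the ear at $t$ and both arcs at $g_1$. In either case one gate has two parallel entering arcs of equal sign, and choosing at $g_0$ gives $O_1$.
\item Let $q=g_j$ with $2\le j\le k-1$. Keep only $\tau t$ at $g_1$. Choosing at $g_2$ and then at $g_0$ makes both cycles negative, which gives $O_1$.
\item Let $q\in\{t,g_1\}$. Keeping only $\tau t$ at $g_1$ turns the ear into a loop at $t$. This loop is positive, since otherwise choosing at $g_0$ gives $O_1$. If $k\ge3$, keep both arcs entering $g_{k-1}$ and choose at $g_0$ to get $O_7$. If $k=2$ and $\sigma=-$, keep both arcs entering $g_0$ to get $O_7$.
\end{itemize}
We are left with $k=2$ and the skeleton
\[
t(+g_0,\rho q),\qquad g_1(\tau t,-\tau g_0),\qquad g_0(+g_1,-g_1),
\]
where $\rho=\tau$ if $q=g_1$, and $\rho=+$ if $q=t$. In each of the following three cases, delete just one arc.
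\begin{itemize}
\item If $q=g_1$ and $\tau=+$, delete $+g_0$ at $t$. This gives $g_0(+g_1,-g_1),\ g_1(-g_0,+g_1)$, which is $O_7$.
\item If $q=g_1$ and $\tau=-$, delete $-g_1$ at $g_0$. This gives $t(+g_1,-g_1),\ g_1(-t,+g_1)$, which is $O_7$.
\item If $q=t$ and $\tau=-$, delete $+g_1$ at $g_0$. This gives $g_1(-t,-g_1),\ t(-g_1,+t)$, which is $O_5$.
\end{itemize}
Only $q=t$ and $\sigma=\tau=+$ remains. This is (i)--(iii), so Claim 2 is proved.

\medskip
Suppose that $S$ contains a necklace with at least three gates. Take a subgraph $H$ whose skeleton is a necklace with as many gates as possible. By Claim 2 it has no ear, so $H=S$ and $S$ is a necklace.

Otherwise take $H$ from Claim 1. All its ears satisfy (i)--(iii), and every inner node of a wire of $H$ is the end of an ear. By (i), no two wires share an inner node. By (ii), the two negative wires are single arcs and the two positive wires consist of positive arcs.

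Suppose that a cycle through a gate of $H$ leaves $H$. Follow it from that gate to its first ear. By (iii), the ear ends at an inner node of a wire that the cycle has already visited, which is impossible. So $H$ is a knot, and it includes $C_1$. The negative arc $f$ joins the poles, so $C_2$ passes through a pole and also lies in $H$. \QED

\pf{Theorem 2} Suppose that a proper solution exists. On a necklace, Lemma 3(a) makes the width decrease strictly at every gate around the circle, which is absurd. So assume that mixed cycles meet only within knots.

For an arc $e:u\to v$ put $Y_e=h_e(X_u)$. Call $e$ \emph{dominant} if $\beta(Y_e)>\beta(X_v)$. Call $e$ \emph{spare} if some other arc entering $v$ is dominant. By Lemma 2(a), every gate is entered by a dominant arc. We have two facts.

(A) If $e$ is positive and dominant, then $\beta(X_v)<\beta(X_u)$ by Lemma 1. Hence every cycle of dominant arcs is mixed.

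(B) If $e$ is not spare, then it is dominant, and the product $Y$ of the other factors of $X_v$ has $\beta(Y)\le\beta(X_v)$. Lemmas 2(b) and 1 give $\eta(X_v)\le\eta(Y_e)<\eta(X_u)$. Hence every cycle has a spare arc.

\hd{Claim:} The cycle of positive arcs of a knot has a spare arc whose head is not a pole.

\hd{Proof of the Claim:} Suppose not, and let $U,W$ be the intervals at the poles $u,w$. Let $M=Y_e$, where $e$ is the positive arc entering $u$. Apply (A), (B) and Lemma 1 along the positive path from $w$ to $u$. This gives $\beta(M)\le\beta(W)$ and $\eta(M)<\eta(W)$. Also $U=M\,g(W)$ for a decreasing wire map $g$. So Lemma 3(b) applies, and it also applies with $U$ and $W$ exchanged.

If $\alpha(W)\le\beta(U)$, then $\eta(U)<\eta(W)$, and therefore
\[
\alpha(U)=\eta(U)-\beta(U)<\eta(W)-\alpha(W)=\beta(W).
\]
The exchanged lemma now gives $\eta(W)<\eta(U)$, a contradiction. Hence $\alpha(W)>\beta(U)$, and by symmetry $\alpha(U)>\beta(W)$. The second implication of Lemma 3(b) then gives both $\delta(U)<\delta(W)$ and $\delta(W)<\delta(U)$. This proves the claim.

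\medskip
Call a mixed cycle \emph{free} if it lies in no knot. A knot is the union of all cycles through its poles, so it is determined by either of its negative arcs. Each mixed cycle thus lies in at most one knot. If a mixed cycle meets a knot, it meets one of the mixed cycles of that knot, and by tameness it lies in the knot. Consequently the knots and the free mixed cycles are pairwise vertex-disjoint.

Delete one spare arc from each free mixed cycle, and from each knot delete one arc given by the Claim. Call the resulting graph $S'$. The deleted arcs have distinct heads, so every gate is still entered by a dominant arc.

Take a strong component $K$ of $S'$ that no arc of $S'$ enters. Following dominant arcs backwards gives a cycle in $K$, and this cycle is mixed by (A). It is not free, so it lies in a knot, and the poles $u,w$ of that knot belong to $K$.

Let $e$ be the arc deleted from this knot, and let $t$ be its head. Say that $e$ is on the positive path from $u$ to $w$, and let $\Sigma$ be the part of that path from $t$ to $w$. Since $\Sigma$ lies in $S'$ and nothing enters $K$, we have $t\in K$. So $S'$ has a path from $\{u,w\}$ to $\Sigma\setminus\{w\}$; let $R$ be a shortest one.

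Continue $R$ along $\Sigma$ to $w$. If $R$ starts at $u$, add the negative arc $w\to u$. The result is a cycle through a pole, so it lies in the knot. But the only arc of the knot that enters $\Sigma\setminus\{w\}$ from outside is $e$, and $e$ is not in $S'$. This contradiction proves the theorem. \QED

\pf{Lemma 5} Let $X$ be a fixed point of $T_{P^\neg}$. Its upper endpoints are less than $1$, because all weights are. Its lower endpoints are positive, by induction along the derivations of Definition 1.

Put $Z_a=\neg X_a$, and let $Z_r$ be the value of the rule $r$. These intervals lie inside $(0,1)$ and satisfy \eqref{prod} in interval arithmetic. A node therefore has a non-exact interval if and only if one of its predecessors does.

Suppose that there is such a node. Let $K$ be the first strong component, in a topological order, that has one. Then $K$ has a cycle, all its intervals are proper, and all inputs from outside $K$ are exact. So for $v\in K$,
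\[
Z_v=c_v\prod_{e:\,u\to v\text{ in }K}\varphi_e(Z_u).
\]
Here $\varphi_e(x)$ is $x$ or $1-x$ according to the sign of $e$. The constant satisfies $0<c_v\le1$, and $c_v<1$ if $v$ is a rule.

Let $n_v$ be the in-degree of $v$ in $K$. Put $\lambda_v=\sqrt{c_v}$ for rules and $\lambda_v=1$ for atoms. For $e:u\to v$ define
\[
h_e(x)=(c_v/\lambda_v)^{1/n_v}\,\varphi_e(\lambda_u x).
\]
One end of each arc is a rule, so every $h_e$ is a wire map. The intervals $Z_v/\lambda_v$ form a proper solution of this network on $K$.

If $K$ is a cycle, the widths decrease strictly around it, which is absurd. Otherwise, composing the maps along wires gives a network with a proper solution on the skeleton of $K$. This contradicts Theorem 2. \QED

\pf{Theorem 3} Let $Q$ be any soft program with exact weights such that $G(Q)$ is a subgraph of $G(P)$. By Lemma 4, Theorem 1 and Lemma 5, the answer set of $Q^\neg$ is an exact vector $x^*$, with entries in $(0,1)$.

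Consider a sequence $x(n)$ of vectors with entries in $[0,1]$. Suppose that each $x_a(n)$ equals, up to $o(1)$, the formula $(t_Q)_a$ with every argument taken from $x(n)$ or $x(n-1)$. Put
\[
X_a=[\liminf_n x_a(n),\ \limsup_n x_a(n)].
\]
By continuity $X\subseteq T_{Q^\neg}(X)$. So \eqref{post} gives $x(n)\to x^*$.

Now take any NMI run of $P$. Its lower endpoints form such a sequence, with $Q$ obtained from $P$ by using the weights $\omega_r^-$. They converge to a vector $x^*$ that does not depend on the run.

The value of $\naf c$ therefore tends to $1-x_c^*\in(0,1)$. So the upper endpoints also form such a sequence, with $Q$ obtained by erasing the naf-literals and using the weights $\omega_r^+\prod_j(1-x^*_{c_j})$. This program is soft, and its graph is a subgraph of $G(P)$.

Hence all runs converge to the same interpretation $I$. By continuity $I$ is a supported model. Every supported model gives a constant run, so $I$ is the only one.

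The reduct $P^I$ is soft and its graph is a subgraph of $G(P)$. By what was just shown, $I$ is its only supported model, so $I$ is an answer set. Every answer set is a supported model of $P$, so there is no other. \QED

\pf{Theorem 4} \emph{The program.} Take atoms $a_v$ for the gates of $S$, atoms $y_e$ for its arcs, and atoms $z_e$ for its negative arcs. With weights $s$ and $p_e$ to be chosen, the rules are
\begin{align*}
&a_v\stackrel{s}{\longleftarrow}\naf y_{e_1},\dots,\naf y_{e_m}&&\text{where $e_1,\dots,e_m$ are the arcs entering $v$},\\
&y_e\stackrel{p_e}{\longleftarrow}\naf a_u&&\text{for positive $e:u\to v$},\\
&y_e\stackrel{p_e}{\longleftarrow}\naf z_e,\quad z_e\stackrel{s}{\longleftarrow}\naf a_u&&\text{for negative $e:u\to v$}.
\end{align*}
The gates of $G(P)$ are the rules for the atoms $a_v$. The wire for $e$ has two negative arcs if $e$ is positive, and three if $e$ is negative. So the skeleton is $S$. The program is soft when all weights lie in $(0,1)$, and $t_P$ reverses the coordinatewise order.

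\smallskip
\emph{An unstable fixed point for limiting weights.} Let $H\subseteq S$ have an obstruction $O$ as its skeleton. Set $s=1$, and set $p_e=0$ outside $H$. On $H$ set $p_e=1$, except on the last arcs of the positive wires of $H$.

At a fixed point, a negative wire whose tail has value $x$ contributes the factor $1-x$ to its head. A positive wire whose last arc has weight $p$ contributes the factor $1-p(1-x)$. Call the sum of the absolute derivatives of a gate along its two wires its \emph{row sum}.

If $O\ne O_7$, let $\theta=(\sqrt5-1)/2$, so that $\theta+\theta^2=1$. Take $p=\theta$ on all positive wires, and give every gate the value $\theta^2$. Every wire then contributes the factor $\theta$, so this is a fixed point. A gate with one wire of each sign has row sum $\theta+\theta^2=1$. A gate with two negative wires has row sum $2\theta>1$. Every gate is of one of these two kinds, and the second kind occurs.

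If $O=O_7$, take $p=1$ on the positive wire entering $v$ and $p=2/3$ on the loop. The equations are
\[
v=w(1-w),\qquad w=(1-v)(1+2w)/3,
\]
and $(v,w)=(1/4,1/2)$ solves them. The row sums are $\frac12+\frac12=1$ and $\frac23+\frac12>1$.

Let $B$ be the set of atoms belonging to the nodes and arcs of $H$. Let $t^0$ be the map on $[0,1]^B$ given by these weights, with $y_e=0$ outside $H$. The values above extend to a fixed point $x^*\in(0,1)^B$ of $t^0$. The matrix $J=-Dt^0(x^*)$ is nonnegative and irreducible.

Define a positive vector $r'$ by $r'_{a_v}=1$ for the gates $v$ of $H$, and by $r'_b=(Jr')_b$ successively along the wires. At the gates, the entries of $Jr'$ are the row sums. Hence $Jr'\ge r'$ and $Jr'\ne r'$. By the Perron--Frobenius theorem, $Jr=\varrho r$ for some $\varrho>1$ and some positive vector $r$.

For small $\epsilon>0$ put $l=x^*-\epsilon r$ and $u=x^*+\epsilon r$. Since $t^0(x^*\pm\epsilon r)=x^*\mp\varrho\epsilon r+O(\epsilon^2)$, we get
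\[
t^0(l)>u,\qquad t^0(u)<l
\]
in every coordinate.

\smallskip
\emph{Perturbation.} Now move all weights slightly into $(0,1)$, which makes $P$ soft. The box $\{x: x_{y_e}\le p_e\text{ for all }e\notin H\}$ includes $0$ and is invariant under $t_P$. On this box, $t_P(x)|_B$ is uniformly close to $t^0(x|_B)$. So for a small enough perturbation and $x$ in the box,
\[
x|_B\le l\ \Rightarrow\ t_P(x)|_B\ge u,\qquad\qquad x|_B\ge u\ \Rightarrow\ t_P(x)|_B\le l.
\]
The lower endpoints of plain iteration from $[0,1]$ are the vectors $t_P^n(0)$. On $B$ they lie alternately below $l$ and above $u$. This proves 1.

As in the proof of Theorem 3, the intervals between the lower and upper limits of this sequence lie in the answer set of $P^\neg$. This proves 2.

\smallskip
\emph{Two answer sets.} Since $t_P$ reverses order, the even iterates of $0$ increase to a vector $L$ and the odd iterates decrease to a vector $U$. We have $t_P(L)=U$, $t_P(U)=L$ and $L\ne U$.

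Suppose that all cycles of $S$ are positive. The dependency graph on the atoms is then strongly connected with only even cycles, so it is bipartite. Using $L$ on one class and $U$ on the other gives a fixed point of $t_P$. Exchanging the classes gives a second one. Both are answer sets, because their reducts consist of facts. This proves 3. \QED

\pf{Theorem 5} Theorem 1 gives $2\Rightarrow1$, Lemma 5 gives $1\Rightarrow5$, and Theorem 4 gives $5\Rightarrow2$. Lemma 4 and Theorem 3 give $2\Rightarrow3$. The implication $3\Rightarrow4$ is immediate, and Theorem 4 gives $4\Rightarrow2$.

To decide tameness, first check whether $S$ is a necklace. In any other tame skeleton, each negative arc lies on at most two cycles. The cycles through a given node can be listed with polynomial delay \cite{joh}; subdividing arcs reduces loops, parallel arcs and cycles through a given arc to this case.

List up to three cycles through each negative arc, and reject if a third is found. This produces all mixed cycles. Next, for each pair of opposite negative arcs, list up to five cycles through each of their two ends. Only four cycles pass through the poles of a knot, so this identifies all knots. Finally, check each pair of mixed cycles that meet. \QED

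\pf{the Corollary} Necklaces and knots have negative cycles. So here $S$ is tame exactly when its mixed cycles are pairwise vertex-disjoint. If it is tame, Theorem 5 gives uniqueness. If it is not, it contains an obstruction by Theorem 1, and part 3 of Theorem 4 gives a soft program with two answer sets. \QED

\end{document}
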